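# Instance-optimal Finite-sample Upper Bounds for Marginal MAP on AND/OR Search Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Many anytime algorithms bound marginal MAP or the partition function by mixing heuristic search with importance sampling. We show that one such mixture is nearly the best possible on every instance. The setting is AND/OR tree search with a fixed valid pseudo tree and a consistent heuristic, where the model is accessed only by expanding nodes. Suppose that some randomized algorithm with valid confidence bounds, even one designed for the instance, establishes an upper bound $T$ in $t$ expansions. Our algorithm, given neither $T$ nor $t$, establishes the bound $e^{\varepsilon}T$ with confidence $1-\delta$ in time $\mathrm{poly}(n,d,1/\varepsilon,\log(1/\delta))\cdot(t+1)$, for $n$ variables with at most $d$ values each. We also give a guarantee for two-sided bounds and MAP solutions, relative to a benchmark that accounts for near-ties. For inputs of polynomial bit length, a variant obtains the upper bounds in polynomial memory with quasi-polynomial overhead. In the same setting, deterministic search and mixed dynamic importance sampling can both be exponentially slower.

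## 1 INTRODUCTION

Marginal MAP (MMAP) asks for the most probable assignment to some variables of a graphical model after the others have been summed out. It contains MAP inference and the partition function as special cases, and it is $\mathrm{NP}^{\mathrm{PP}}$-complete [Park, 2002]. Much research therefore aims at bounds that are valid whenever the computation stops and that tighten quickly.

Deterministic bounds usually come from AND/OR search [Dechter and Mateescu, 2007] guided by a precompiled heuristic such as weighted mini-bucket [Liu and Ihler, 2011]. Examples include the algorithms of Marinescu *et al.* [2017] and Lou *et al.* [2017a; 2018a]. They must account for the heuristic's error at every frontier node of a summation, so they stall when the error is spread over many nodes.

Sampling can remove such diffuse error. Liu *et al.* [2015] derived finite-sample bounds from bounded importance weights, and dynamic importance sampling (DIS [Lou *et al.*, 2017b]) improves the proposal by search. Our starting point is mixed dynamic importance sampling (MDIS [Lou *et al.*, 2018b]), which extends DIS to MMAP by replicating the summed variables. Other combinations of search and sampling include OS\* [Dymetman *et al.*, 2012], A\* sampling [Maddison *et al.*, 2014], abstraction sampling [Broka *et al.*, 2018] and stochastic search for MMAP [Marinescu *et al.*, 2018]. Shorvon *et al.* [2026] give probabilistic guarantees for MAP when exact sampling and probability evaluation are available.

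These methods divide their effort in different ways, and to our knowledge none is known to be close to the best possible on each instance. For shortest paths there is such a result: with a consistent heuristic, every correct algorithm must expand the nodes that A\* expands, apart from ties [Dechter and Pearl, 1985]. Charikar *et al.* [2002] prove related guarantees for Boolean AND/OR trees and min/max trees. Both works concern deterministic proofs, which for a summation can be exponentially longer than statistical ones. We ask what plays the role of A\* once sampling is allowed.

The main obstacle is the nesting of sums and products. Heuristic errors multiply across independent subproblems, so a single bound on the importance weights can be exponentially too pessimistic. Moreover, the accuracy needed in one subproblem depends on the unknown values of the others.

**Our Contributions.** We present *largest-gap search* (LGS) and compare it with all algorithms that use the same AND/OR tree and consistent heuristic only through node expansions.

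1. LGS matches the whole anytime upper-bound curve of every such algorithm, up to a factor $e^\varepsilon$ in the bound and a polynomial factor in time (Theorem 1).
2. It finds a near-optimal solution with two-sided bounds, at polynomial overhead over listing the near-optimal configurations and certifying both the list and the upper bound (Theorem 2). For the partition function no list is needed.
3. For inputs of polynomial bit length, the upper bounds can be obtained in polynomial memory with quasi-polynomial overhead (Theorem 3).

The key idea concerns the error of a deterministic search bound, which obeys a recursion that adds errors at SUM nodes. We replace that addition by a maximum. The resulting *gap* controls the variance of a sampling estimator. It also identifies a small set of frontier nodes that could be hiding that much value, and any competing algorithm must inspect this set with constant probability.

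## 2 BACKGROUND

Let $f(x)$ be a product of nonnegative factors over $n$ variables, each with at most $d$ values, where $d\ge2$. The variables are divided into MAX variables $X_{\rm M}$ and SUM variables $X_{\rm S}$. We write

$$\pi(x_{\rm M})=\sum_{x_{\rm S}}f(x),\qquad \pi^\star=\max_{x_{\rm M}}\pi(x_{\rm M}).$$

### 2.1 AND/OR SEARCH TREES

A *pseudo tree* is a rooted tree on the variables such that the scope of each factor lies on one root-to-leaf path. It is *valid* if no MAX variable lies below a SUM variable. We fix a valid pseudo tree, and let $H$ be the largest number of variables on such a path.

A *node* $a$ means an OR node: a variable together with an assignment to its ancestors. Let $n_a$ count that variable and its descendants. Each value $j$ of the variable gives an AND node, which we call the *arc* $(a,j)$. The arc has a weight $w_{a,j}\ge0$, the product of the factors that it completes. It also has a set $ch(a,j)$ of child nodes, one for each child variable. Node values satisfy

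$$v_a=\bigoplus_j\; w_{a,j}\prod_{c\in ch(a,j)}v_c, \tag{1}$$

where $\bigoplus$ is a maximum at MAX nodes and a sum at SUM nodes. Empty products equal 1. The root $r$ has value $\pi^\star$.

A heuristic $h$ is *consistent* if

$$h_a\ge\bigoplus_j\; w_{a,j}\prod_{c\in ch(a,j)}h_c \tag{2}$$

at every node. This implies $h_a\ge v_a$. Weighted mini-bucket heuristics satisfy (2) by Hölder's inequality.

An *instance* $I$ is any choice of nonnegative weights and a consistent heuristic on this tree. An algorithm initially knows the pseudo tree, the domains and $h_r$. It may *expand* the root or a child of an expanded node. Expanding $a$ reveals all weights $w_{a,j}$ and the heuristics of all children of $a$. We count arithmetic operations, biased coin flips and stored numbers at unit cost.

### 2.2 THE COST OF CERTIFYING A BOUND

**Definition 1 (certification cost).** *Let $T\ge\pi^\star$. Consider randomized tests that accept $I$ with probability at least $2/3$, and accept each instance of value greater than $T$ with probability at most $1/3$. The infimum of their expected numbers of expansions on $I$ is denoted $C(I,T)$.*

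This is randomized certificate complexity [Aaronson, 2008], which Grossman *et al.* [2020] use as a benchmark for instance optimality. The test may be designed for $I$ and may use unlimited computation and memory.

Suppose an algorithm's upper bound after $t$ expansions is valid with probability at least $2/3$ on every instance. If on $I$ the bound is at most $T$ with probability at least $2/3$, then $C(I,T)\le t$. The benchmark does not cover algorithms that cache identical subproblems, change the pseudo tree or recompute the heuristic from the factors.

A *block* is a set $B$ of nodes, none of which is an ancestor of another. The *raised instance* $I_B$ is obtained as follows. Each $b\in B$ gets weights $(h_b,0,\dots,0)$. Each proper descendant of $b$ gets heuristic 1 and weights $(1,0,\dots,0)$. This preserves (2) and raises the value of $b$ to $h_b$. We write $v_a[B]$ for values in $I_B$.

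The next lemma is the block sensitivity argument of Nisan [1991].

**Lemma 1.** *Let $B_1,\dots,B_N$ be blocks such that no node lies in more than $q$ of them. Suppose a test accepts $I$ with probability at least $2/3$ and each $I_{B_i}$ with probability at most $1/3$. Then it makes at least $N/(3q)$ expansions on $I$ in expectation. In particular, if $v_r[B_i]>T$ for all $i$, then $N\le3q\,C(I,T)$.*

*Proof.* With the same random choices, the runs on $I$ and $I_{B_i}$ agree until a node of $B_i$ is expanded. So the run on $I$ expands such a node with probability at least $1/3$. Sum over $i$. ∎

The lemma also holds if expansions reveal further labels, provided that $I_B$ can be labeled legally without changing what is revealed elsewhere. This covers lower bounds on node values, and proposals $p_a$ with $w_{a,j}\prod_c h_c\le p_a(j)h_a$. It also covers the stronger form of (2) with an $\ell_K$ norm at MAX nodes, which arises from replication.

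### 2.3 MIXED DYNAMIC IMPORTANCE SAMPLING

MDIS uses $K$ replicates of the SUM variables. It draws $N$ importance weights, the $i$th of which is bounded by the current deterministic search bound $U_i$ for the replicated model. It reports the $K$th root of an empirical Bernstein bound, or the deterministic bound if that is smaller [Lou *et al.*, 2018b, Theorem 1]. The range term alone shows that the probabilistic upper bound is at least

$$\big(\min_i U_i/N\big)^{1/K}. \tag{3}$$

DIS is the case with $K=1$ and no maximization.

## 3 OUR ALGORITHM

We first define the gap and show that it controls sampling error. We then use estimated gaps to direct the search, and charge each search step to every competitor through Lemma 1. Throughout, $0<\varepsilon\le1/40$, $0<\delta<1$, and

$$\eta=\frac{\varepsilon}{3n},\qquad \gamma=\frac1{12n},\qquad R=\Big\lceil\frac4{\eta\gamma^2}\Big\rceil,\qquad \Lambda=nd^H.$$

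The full tree has fewer than $\Lambda$ nodes.

### 3.1 THE GAP OF A SEARCH TREE

A search tree $\mathcal S$ is a set of expanded nodes closed under taking parents. Its *frontier* consists of their children outside $\mathcal S$, or of the root if $\mathcal S$ is empty. For nonnegative vectors $z$ and $g$, let

$$F(z,g)=\prod_c(z_c+g_c)-\prod_c z_c .$$

We write $F_{a,j}$ when $c$ ranges over $ch(a,j)$. The *gap* of a SUM node is

$$g_a=\begin{cases}(1+\eta)h_a-v_a,&a\text{ on the frontier},\\ \max_j\, w_{a,j}F_{a,j}(v,g),&a\in\mathcal S.\end{cases} \tag{4}$$

With $\eta=0$ and a sum in place of the maximum, this would be the error of the deterministic search bound. The factor $1+\eta$ lets us estimate frontier gaps to small relative error.

Correspondingly, let $\bar v_a[B]$ be computed from (1) after replacing $v_b$ by $(1+\eta)h_b$ at SUM nodes $b\in B$ and by $h_b$ at MAX nodes $b\in B$. For a block in the subtree of $a$, induction gives

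$$\bar v_a[B]\le(1+\eta)^{n_a}\,v_a[B]. \tag{5}$$

We will use the following stability property of $F$.

**Lemma 2.** *Let $z,g,z',g'$ be nonnegative. If $g'_c\le\mu_cg_c$ and $z'_c+g'_c\le\mu_c(z_c+g_c)$ for all $c$, then $F(z',g')\le F(z,g)\prod_c\mu_c$.*

*Proof.* Fix $c$, and let $P=\prod_{i\ne c}(z_i+g_i)$ and $P_0=\prod_{i\ne c}z_i$. Then $F=(P-P_0)(z_c+g_c)+P_0\,g_c$, and both coefficients are nonnegative. Change one coordinate at a time. ∎

A *probe* from a SUM node $a$ is a random descent in the style of Knuth [1975]. If $h_a=0$, it fails. Otherwise it expands $a$ and selects $j$ with probability $w_{a,j}\prod_{c\in ch(a,j)}h_c/h_a$, failing with the remaining probability. It then probes all nodes of $ch(a,j)$ independently, and succeeds if they all succeed. It returns $h_a$ on success and 0 on failure.

By induction, a probe has mean $v_a$ and uses at most $n_a$ expansions. Probes do not add nodes to $\mathcal S$.

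At a frontier node, let $Y_a$ be the average of $R$ independent probes. At a SUM node in $\mathcal S$, combine independent estimates as in AND/OR importance sampling [Gogate and Dechter, 2008]:

$$Y_a=\sum_j w_{a,j}\prod_{c\in ch(a,j)}Y_c. \tag{6}$$

**Lemma 3.** *For a fixed search tree, $\mathbb E\,Y_a=v_a$ and $\operatorname{Var}Y_a\le v_ag_a/R$.*

*Proof.* Unbiasedness follows from independence. At the frontier the variance is $v_a(h_a-v_a)/R$. For an arc $(a,j)$, induction gives

$$\operatorname{Var}\prod_cY_c\le\prod_c\Big(v_c^2+\frac{v_cg_c}R\Big)-\prod_cv_c^2=F_{a,j}(v,g/R)\prod_cv_c .$$

Every monomial of $F$ contains a gap, so $F(v,g/R)\le F(v,g)/R$. Different arcs use independent probes. Hence

$$\operatorname{Var}Y_a\le\frac1R\sum_j\Big(w_{a,j}\prod_cv_c\Big)\,w_{a,j}F_{a,j}(v,g)\le\frac{v_ag_a}R. \qquad ∎$$

Let $\hat v_a$ be the median of $M$ independent copies of $Y_a$, with $M$ odd [Jerrum *et al.*, 1986]. By Chebyshev's inequality, each copy is within $2\sqrt{v_ag_a/R}\le\gamma\sqrt{\eta v_ag_a}$ of $v_a$ with probability at least $3/4$. Hoeffding's inequality then shows that

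$$|\hat v_a-v_a|\le\frac\gamma2(\eta v_a+g_a) \tag{7}$$

fails with probability at most $e^{-M/8}$.

### 3.2 LARGEST-GAP SEARCH

The gaps depend on unknown values, so the algorithm uses the estimates

$$\hat g_a=\begin{cases}(1+\eta)h_a-\hat v_a,&a\text{ on the frontier},\\ \max_j\, w_{a,j}F_{a,j}(\hat v,\hat g),&a\in\mathcal S.\end{cases} \tag{8}$$

Call a SUM node *top* if it has no SUM parent. At a top SUM node we set

$$U_a=(1+\eta)\hat v_a+\hat g_a/4,\qquad L_a=\max\{0,\,(1-\eta)\hat v_a-\hat g_a/4\}. \tag{9}$$

A frontier MAX node has $U_a=h_a$ and $L_a=0$. A MAX node in $\mathcal S$ has

$$U_a=\max_jw_{a,j}\prod_{c\in ch(a,j)}U_c,\qquad L_a=\max_jw_{a,j}\prod_{c\in ch(a,j)}L_c. \tag{10}$$

Like AO\* [Nilsson, 1980], Alg. 1 repeatedly follows the best arcs down to the frontier.

---

**Algorithm 1** Largest-gap Search

**Require:** accuracy $\varepsilon$; confidence parameter $\delta$.
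**Ensure:** anytime bounds on $\pi^\star$ and a MAP solution.

1. Let $M$ be the least odd integer that is at least $8\ln(\Lambda^2/\delta)$.
2. Set $\mathcal S\leftarrow\emptyset$, and compute and report the bounds at the root.
3. Repeat until $B$ is empty:
   - Set $B\leftarrow\mathrm{SELECT}(r)$. Expand all nodes of $B$ and add them to $\mathcal S$.
   - Draw the probes needed at the new frontier SUM nodes.
   - Update (6) and (8)–(10) from the bottom up.
   - Report the smallest $U_r$ and the largest $L_r$ seen so far, with the configuration that attained this $L_r$ in (10).

$\mathrm{SELECT}(a)$: If $a$ is on the frontier, return $\{a\}$. Otherwise let $j$ be the first maximizer defining $\hat g_a$ at a SUM node, or $U_a$ at a MAX node. Return $\bigcup_{c\in ch(a,j)}\mathrm{SELECT}(c)$.

---

**Remarks on Alg. 1.**

1) Each SUM node $a$ has its own *private* probes. For each frontier node in its subtree and each of its $M$ copies of $Y_a$, it draws $R$ probes once. These are used only to compute $\hat v_a$. This keeps $\hat v_a$ independent of the choices that shape the tree below $a$.

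2) The variables of the nodes in $B$ have disjoint subtrees in the pseudo tree. So the new frontier nodes $c$ satisfy $\sum_cn_c\le dn$. Each is probed on behalf of at most $H$ nodes, and an iteration therefore uses $O(dnHMR)$ expansions. Initialization costs no more. Stored estimates change only at the at most $n$ nodes visited by SELECT, so the time per iteration is $O(d^2nHMR)$.

#### 3.2.1 Finite-sample Bounds

Let $\mathcal E$ be the event that (7) holds at all times for all SUM nodes in $\mathcal S$ or on its frontier.

**Lemma 4.** $\Pr[\mathcal E]\ge1-\delta$.

*Proof.* Imagine all private probes drawn in advance, and fix a SUM node $a$. The search tree below $a$ changes only when $\mathrm{SELECT}(a)$ is called. Such a call consults only estimates at proper descendants of $a$. So the tree below $a$ after $k$ calls is determined by $k$ and by the private probes of those descendants.

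Condition on those probes. We obtain a fixed increasing sequence of at most $\Lambda$ distinct trees, independent of the private probes of $a$. For each tree, (7) fails with probability at most $e^{-M/8}$. A union bound over trees and nodes gives $\Lambda^2e^{-M/8}\le\delta$. ∎

For a SUM node $a$, let $B_a$ be the block that $\mathrm{SELECT}(a)$ would currently return. Its *gain* is $\Delta_a=\bar v_a[B_a]-v_a$. The next lemma shows that this single block accounts for a constant fraction of the gap.

**Lemma 5.** *On $\mathcal E$, we have $g_a\le\sqrt2\,\hat g_a$ and $\hat g_a\le\sqrt2\,\Delta_a$ at all times.*

*Proof.* We prove both inequalities by induction, with $\sqrt2$ replaced by $\lambda_a=(1+2\gamma)^{2n_a-1}\le e^{1/3}<\sqrt2$.

At the frontier, $\Delta_a=g_a\ge\eta v_a$. So (7) gives $|\hat g_a-g_a|\le\gamma g_a$, which suffices.

Let $a\in\mathcal S$ and let $c$ be a child. By (7) and induction,

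$$(1-\gamma)(v_c+g_c)\le\hat v_c+g_c\le\lambda_c(\hat v_c+\hat g_c).$$

Induction also gives $g_c\le2\Delta_c$, so

$$\hat v_c+\hat g_c\le(1+\gamma)v_c+(2\gamma+\lambda_c)\Delta_c\le(1+2\gamma)\lambda_c(v_c+\Delta_c).$$

Apply Lemma 2 twice with $\mu_c=(1+2\gamma)\lambda_c$. On each arc, the product of these factors is $(1+2\gamma)^{2(n_a-1)}\le\lambda_a$. Thus, for every $j$,

$$F_{a,j}(v,g)\le\lambda_aF_{a,j}(\hat v,\hat g),\qquad F_{a,j}(\hat v,\hat g)\le\lambda_aF_{a,j}(v,\Delta).$$

Multiplying the first inequality by $w_{a,j}$ and maximizing gives $g_a\le\lambda_a\hat g_a$. For the selected $j$ we have $\Delta_a=w_{a,j}F_{a,j}(v,\Delta)$, so the second gives $\hat g_a\le\lambda_a\Delta_a$. ∎

On $\mathcal E$ we therefore have $|\hat v_a-v_a|\le\gamma(\eta v_a/2+\hat g_a)$. Substitute this into (9), and use $\gamma\le1/12$ and $\hat g_a\le\sqrt2\Delta_a$. At every top SUM node,

$$(1-2\eta)v_a-0.5\,\Delta_a\le L_a\le v_a\le U_a\le(1+2\eta)v_a+0.6\,\Delta_a. \tag{11}$$

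By (10), $L_r\le\pi^\star\le U_r$ at all times. If $L_r>0$, the maximizers defining it assign all MAX variables, and that configuration has value at least $L_r$. If $L_r=0$, any configuration may be reported.

#### 3.2.2 Instance Optimality

Consider an iteration on $\mathcal E$ that starts with $U_r>0$ and selects the block $B$. In the MAX part of the tree, SELECT ends at a set $\mathcal M$ of frontier MAX nodes and a set $\mathcal T$ of top SUM nodes. Let $\omega$ be the product of the selected MAX arc weights and the heuristics of $\mathcal M$. Then $U_r=\omega\prod_{s\in\mathcal T}U_s$.

Let $\hat x$ be the MAX configuration that follows the selected arcs and gives every remaining MAX variable its first value. In the raised instance $I_B$, it has value

$$V=\omega\prod_{s\in\mathcal T}v_s[B_s].$$

Put $\beta_s=\Delta_s/v_s\in[0,\infty]$. This is well defined, because $U_s>0$ and (11) exclude $v_s=\Delta_s=0$. Let

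$$\beta=\sum_{s\in\mathcal T}\beta_s,\qquad \varphi(y)=\ln\frac{1+y}{1+0.6y},\qquad\varphi(\infty)=\ln\frac53 .$$

The function $\varphi$ is increasing and concave with $\varphi(0)=0$, so it is subadditive. By (5) and (11),

$$\frac V{U_r}\ge e^{-\eta n}\prod_{s\in\mathcal T}\frac{v_s+\Delta_s}{(1+2\eta)(v_s+0.6\Delta_s)}\ge e^{-\varepsilon+\varphi(\beta)}. \tag{12}$$

Thus the selected block could be hiding almost all of the current upper bound.

**Theorem 1.** *Let $I$ be an instance with a valid pseudo tree and a consistent heuristic. With probability at least $1-\delta$, all bounds reported by LGS are valid, and the following holds simultaneously for all $T\ge\pi^\star$. LGS reports an upper bound of at most $e^\varepsilon T$ after at most $3C(I,T)$ iterations, and hence after*

$$O\!\left(\frac{dHn^4}{\varepsilon}\Big(H\log d+\log\frac n\delta\Big)\,\big(C(I,T)+1\big)\right)$$

*expansions, including probes. Its running time is at most $O(d)$ times this bound.*

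*Proof.* Work on $\mathcal E$. Validity was shown above. An iteration that starts with $U_r>e^\varepsilon T$ selects a block with $v_r[B]\ge V>T$, by (12). Blocks from different iterations are disjoint, because selected nodes leave the frontier. By Lemma 1 with $q=1$, there are at most $3C(I,T)$ such iterations. None of them selects the empty block, since $v_r[\emptyset]\le T$, so the algorithm cannot stop too early. Remark 2 gives the cost. ∎

Finding a solution needs a benchmark that accounts for ties, as it does for A\*. Take a chain of binary MAX variables with all heuristics equal to 1. Let all weights be 1, except that only one arc of the last variable has weight 1 and the rest have weight 0. Then $C(I,\pi^\star)=0$, yet locating a randomly placed solution takes $\Omega(2^n)$ expansions.

So let $\mathcal N$ be any set of MAX configurations that contains every $x$ with $\pi(x)\ge e^{-\varepsilon}\pi^\star$. Define $C^\sharp(I,\mathcal N)$ as in Definition 1, except that the test must reject every instance in which

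- the optimum exceeds $e^\varepsilon\pi^\star$, or
- some configuration outside $\mathcal N$ has value at least $e^{-\varepsilon}\pi^\star$.

Here $\pi^\star$ is always the optimum of $I$.

**Theorem 2.** *Under the assumptions of Theorem 1, with probability at least $1-\delta$, LGS finds a configuration $x$ and bounds with*

$$L\le\pi(x)\le\pi^\star\le U\le e^{9\varepsilon}L$$

*after at most $3C^\sharp(I,\mathcal N)+n|\mathcal N|$ iterations. If there are no MAX variables, $3C(I,e^\varepsilon\pi^\star)$ iterations suffice.*

*Proof.* Work on $\mathcal E$, and consider an iteration that starts with $U_r>e^{9\varepsilon}L_r$.

Suppose first that $\mathcal M$ is empty. If $\beta<6\varepsilon$, then (10) and (11) give

$$\frac{U_r}{L_r}\le\frac{e^{2\eta n+0.6\beta}}{1-2\eta n-0.5\beta}\le\frac{e^{4.3\varepsilon}}{1-11\varepsilon/3}<e^{9\varepsilon},$$

a contradiction. So $\varphi(\beta)\ge\varphi(6\varepsilon)\ge2.4\varepsilon/(1+6\varepsilon)>2\varepsilon$. By (12), $V>e^\varepsilon U_r\ge e^\varepsilon\pi^\star$, and the test must reject $I_B$.

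Suppose next that $\mathcal M$ is nonempty and $\hat x\notin\mathcal N$. Then (12) gives $V\ge e^{-\varepsilon}\pi^\star$, and again the test must reject $I_B$. By Lemma 1, these two cases occur at most $3C^\sharp(I,\mathcal N)$ times in total.

In the remaining case, the iteration expands a MAX node that lies on a configuration in $\mathcal N$. There are at most $n|\mathcal N|$ such nodes. Without MAX variables, only the first case occurs. ∎

### 3.3 A POLYNOMIAL-MEMORY VARIANT

LGS stores its search tree. We now replace the stored tree by depth-first passes with thresholds and budgets, as in iterative budgeted exponential search [Helmert *et al.*, 2019]. Products are handled by a heavy-path decomposition [Sleator and Tarjan, 1983]. In this section, all nonzero weights and heuristics lie in $[2^{-D},2^D]$.

Among the children of a variable that have the same type as it (MAX or SUM), call one with the largest subtree *heavy*. All other children are *light*. The *level* of a variable is one plus the largest number of light edges on a downward path from it. Let $\kappa$ be the level of the root. A light edge either halves the subtree size or changes the type, so $\kappa\le\log_2n+2$. Fix an integer $J=O(\log^2\Lambda)$ with $2^{J-1}>3\Lambda J^\kappa$.

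**Estimates.** A finished SUM node keeps only an $H\times M$ array of independent copies of $Y$. Frontier arrays come from fresh probes, and other arrays are formed entrywise by (6) or by averaging.

We assign each array a gap by (4), using the gaps of the child arrays. An average of $A$ arrays is assigned their largest gap divided by $A$. Lemma 3 continues to hold.

The estimate $\hat v_a$ is the median of the row indexed by the depth of $a$. When deciding whether to expand a node $b$, we compute its frontier estimate $\hat g_b$ from separate probes. Each probe then enters at most one median and affects no earlier decision, so we may regard it as drawn when that median is read. Hence each median violates (7) with probability at most $e^{-M/8}$. Assume for now that none does.

**Specification.** Let $a$ begin a heavy path of level $\ell$, and let $N\le2^{J-1}$ be a power of two. We construct a procedure $\mathrm{SOLVE}(a,N)$ by induction on $\ell$. For each call, there will exist $N$ blocks in the subtree of $a$, possibly empty, with no node in more than $J^\ell$ of them, such that:

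- **(S)** If $a$ is a SUM node, the call returns an array and a number $G_a$ that is at least the array's gap. Each block has gain $\bar v_a[B]-v_a\ge G_a$.
- **(U)** The call returns $U_a\ge v_a$. Each block has $\bar v_a[B]\ge e^{-2\eta n_a}U_a$.

For a SUM node we take $U_a=(1+\eta)\hat v_a+G_a/4$. Then (7) gives $v_a\le U_a\le(1+2\eta)v_a+G_a$, so (S) implies (U). The blocks are used only in the analysis.

**A pass.** A pass with threshold $\theta\ge0$ explores, depth first, the nodes below $a$ whose variables lie on the heavy path. On entering an arc $e$, it sets a counter $k_e=0$ and a budget $N_e=1$, and calls $\mathrm{SOLVE}(c,N_e)$ on each light child $c$.

A *charge* increments a global counter and the counters of all arcs on the current path. If the global counter reaches $N$, the pass *aborts*. Otherwise each arc on the path with $k_e=N_e$ doubles $N_e$ and repeats its calls. For each light child we retain the best result so far: the one with the smallest $G_c$ in a SUM pass, or the smallest $U_c$ in a MAX pass.

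With $c$ ranging over the light children of $e$, define

$$P_e=\prod_c(v_c+G_c),\quad F_e=F(v,G)\quad\text{(SUM)},\qquad\qquad P_e=\prod_cU_c\quad\text{(MAX)}.$$

Let $W_b$ be the product of $w_eP_e$ over the arcs from $a$ to $b$. It never increases with time. Hats on $W$ and $F$ mean that $\hat v$ replaces $v$. The pass follows two rules.

1. On reaching $b$, leave it on the frontier if $\hat W_b\hat g_b\le\theta$ (SUM) or $W_bh_b\le\theta$ (MAX). Otherwise charge, expand $b$ and process its arcs in turn.
2. Before leaving an arc $e$ of $b$, charge repeatedly while the following holds. In a SUM pass: $e$ has a heavy child $c$ and $\hat W_bw_e\hat v_c\hat F_e>\theta$. In a MAX pass: $e$ has no heavy child and $W_bw_eP_e>\theta$.

We associate a block with each charge. If it is the $k$th charge on an arc $e$ of the current path, the block includes the $k$th block of the latest call at each light child of $e$. Under rule 1 it also includes $b$.

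The blocks of the latest call satisfy (S) or (U) for the retained result too, since the retained number is no larger. Each light child is called at most $J$ times in a pass. So no node lies in more than $J^\ell$ of the new blocks.

**Lemma 6.** *A completed SUM pass produces an array of gap at most $2H\theta$. Every charge in a SUM pass has a block of gain greater than $\theta/2$. A completed MAX pass proves $v_a\le\theta$. Every charge in a MAX pass has a block with $\bar v_a[B]>e^{-2\eta(n_a-1)}\theta$.*

*Proof.* The MAX statements follow by applying (U) to the light children along the path. Their subtrees contain at most $n_a-1$ variables in total.

Consider a SUM pass. By (7) and Lemma 2, the quantities $\hat W_b\hat g_b$ and $\hat W_b\hat F_e$ are within a factor $(1-\gamma)^{-n}<1.1$ of their unhatted versions. Also, (7) gives

$$v_c\le1.05\,\hat v_c+\gamma g_c,\qquad\hat v_c\le1.05\,v_c+\gamma g_c/2. \tag{13}$$

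Suppose the heavy path has $i$ variables from $b$ downward. We claim that, once $b$ is finished,

$$W_bg_b\le1.2\,i(1+\gamma)^i\theta\le2H\theta.$$

For frontier nodes this follows from rule 1. An arc without a heavy child has no children and contributes 0 to (4). An arc $e$ with heavy child $c$ contributes at most $w_e(g_cP_e+v_cF_e)$. Using $F_e\le P_e$, (13) and the stopping condition of rule 2, we get

$$W_bw_e(g_cP_e+v_cF_e)\le(1+\gamma)W_cg_c+1.2\,\theta .$$

The claim follows by induction, and it persists because $W_b$ never increases. Taking $b=a$ gives the first statement.

Now fix the block of a charge. Along its path, a gain $\Delta$ at the heavy child $c$ of an arc $e$ produces a gain of at least $w_e(\Delta P_e+v_cF_e)$ at the parent. Under rule 1, the gain at $a$ is therefore at least $W_b$ times the frontier gap of $b$, and this product exceeds $\theta/1.1$. Under rule 2 the heavy child is finished, so (13) and the claim show that the gain is at least

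$$W_bw_ev_cF_e\ge\frac{W_bw_e\hat v_cF_e-\gamma W_cg_c/2}{1.05}>\frac{\theta/1.1-\gamma H\theta}{1.05}\ge\frac\theta2. \qquad ∎$$

**Choosing thresholds.** Let $\theta_{\min}=(\eta2^{-D})^n$. Any positive gain at a SUM node, or positive value $\bar v_a[B]$, is at least $\theta_{\min}$. Indeed, it is at least one of its nonzero monomials, which is a product of at most $n$ weights, heuristics and frontier gaps.

At a SUM node, SOLVE tries the thresholds $2h_a,h_a,h_a/2,\dots$, with $8H$ independent passes for each. At a MAX node it tries $h_a,h_a/(1+\eta),\dots$, with one pass for each. In both lists, the first term below $\theta_{\min}$ is replaced by 0 and ends the list.

SOLVE stops at the first abort or at the end of the list. The first threshold never causes an abort. Let $\theta^+$ be the last threshold whose passes all completed. At a SUM node, SOLVE returns the average of their arrays and $G_a=\theta^+/4$. At a MAX node, it returns $U_a=\theta^+$.

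Lemma 6 shows that these numbers bound the gap and the value, respectively. If $\theta^+=0$, empty blocks satisfy the specification. Otherwise the aborted pass supplies $N$ blocks. If its threshold was positive, Lemma 6 gives (S) or (U) directly. If its threshold was 0, the gains or values are positive and hence at least $\theta_{\min}$. This exceeds $\theta^+/2$ at a SUM node and $\theta^+/(1+\eta)$ at a MAX node, which again suffices.

**Theorem 3.** *Suppose, in addition to the assumptions of Theorem 1, that all nonzero weights and heuristics lie in $[2^{-D},2^D]$ for a given $D$. There is an algorithm that uses memory $Q=\mathrm{poly}(n,d,D,1/\varepsilon,\log(1/\delta))$ and has the following guarantee with probability at least $1-\delta$. All its upper bounds are valid, and for every $T\ge\pi^\star$ it reports a bound of at most $e^\varepsilon T$ within time*

$$Q^{\kappa}\,\big(C(I,T)+1\big),\qquad\text{where }\kappa\le\log_2n+2 .$$

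*Proof.* Run $\mathrm{SOLVE}(r,N)$ for $N=1,2,4,\dots,2^{J-1}$. By (U) and (5), its blocks satisfy $v_r[B]\ge e^{-\varepsilon}U_r$. Lemma 1 gives $U_r\le e^\varepsilon T$ as soon as $N>3J^\kappa C(I,T)$. Such an $N$ is reached, because $C(I,T)\le\Lambda$.

Each call makes polynomially many passes. A pass visits at most $1+dN$ nodes of its heavy path. The budgets given to one light child of an arc $e$ sum to at most $1+4k_e$. For a fixed light variable there are at most $dN$ such arcs, and their counters sum to at most $N$. So all recursive budgets in the pass sum to at most $n(d+4)N$. By induction, a call of level $\ell$ takes time at most $N$ times the $\ell$th power of a fixed polynomial. Summing over the values of $N$ used gives the time bound.

The same count bounds the total number of medians by $2^JQ_0^\kappa$, where $Q_0$ is a polynomial independent of $M$. A polynomially large $M$ therefore makes all of them satisfy (7) with probability at least $1-\delta$.

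Finally, at most $\kappa$ passes are active at once. Each stores one path and polynomially many counters and arrays. ∎

## 4 COMPARISON WITH EXISTING BOUNDS

We compare the methods analytically, on instances where all of them receive the same heuristic. For the replicated model, MDIS receives its $K$th power.

Take a root MAX variable with a single value of weight 1. Attach $k$ chains of $\ell\ge2$ binary SUM variables, so that $n=k\ell+1$. All heuristics equal 1. Arcs in the chains have weight $1/2$, except that arcs of the last variable have weight $\rho/2$, where $0<\rho\le1/2$. Each chain has value $\rho$, and $\pi^\star=\rho^k$. Assume $\rho^k<1/8$.

**Proposition 1.** *On this instance, with probability at least $1-\delta$, LGS reports an upper bound of at most $4\pi^\star$ after $O(nk/\rho)$ iterations. To report such a bound, an algorithm whose bounds are always valid needs more than $2^{\ell-2}$ expansions. MDIS needs more than $2^{\ell-2}$ search expansions or at least $\rho^{-k}/8$ samples, for every $K$, search order and sampling schedule.*

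*Proof.* Consider the test that follows $\lceil2k/\rho\rceil$ uniformly random paths in each chain and accepts if everything it sees agrees with $I$. Take an instance of value above $2\rho^k$ that agrees with $I$ at the root. Some chain in it has value above $2^{1/k}\rho\ge\rho+(\rho\ln2)/k$.

If a random path in that chain meets a disagreement with probability $p$, the chain has value at most $\rho+p$. This is because the first disagreeing node on a path still has heuristic 1. So $p>(\rho\ln2)/k$, and the test accepts with probability at most $1/4$. Thus $C(I,2\pi^\star)=O(nk/\rho)$, and Theorem 1 applies.

Each chain has $2^{\ell-1}$ bottom nodes. Suppose search expands $t_i$ of them in chain $i$, with $\sum_it_i\le2^{\ell-2}$. Raising the whole frontier gives an indistinguishable instance of value at least

$$\prod_i\big(1-t_i/2^{\ell-1}\big)\ge1/2>4\pi^\star.$$

This proves the claim for always-valid bounds. It also shows that every search bound used by MDIS for the replicated model is at least $2^{-K}$. By (3), its probabilistic bound after $N$ samples is at least $1/(2N^{1/K})\ge1/(2N)$. Reaching $4\rho^k$ requires $N\ge\rho^{-k}/8$. ∎

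For $k=\ell$ and $\rho=1/2$, LGS takes polynomial time while the other methods take time $2^{\Omega(\sqrt n)}$. For $k=2$ and $\rho=2^{-\ell/2}$, LGS takes time $2^{n/4}$ up to polynomial factors, while the others take time $\Omega(2^{n/2})$. The same conclusions hold for DIS.

## 5 CONCLUSION

On an AND/OR tree with a valid pseudo tree and a consistent heuristic, one algorithm matches the upper bounds of every valid expansion-based method for marginal MAP and the partition function, up to a factor $e^\varepsilon$ and a polynomial overhead. Up to this slack, a superpolynomial improvement must come from outside the model, for example from stronger heuristics, different variable orders or caching.

Our constants are conservative, and we have not evaluated LGS empirically. It remains open how small the polynomial overhead can be, whether polynomial overhead and polynomial memory can be achieved together for marginal MAP, and what holds on AND/OR graphs.
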